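# Regression with errors in variables for observations from a mixture with unknown concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $M$ simple linear regressions with errors in variables is considered. The concentrations are unknown and may be constant. Every component has its own unknown distributions of the regressor and of two independent errors. If the slopes are distinct and nonzero, sufficiently many moments exist and the cumulants of the regressors avoid an algebraic hypersurface, the regression lines are shown to be identifiable and $\sqrt n$-estimable, whatever the errors are. If the whole parameter avoids another hypersurface, sample moments up to order $9M(M+1)/2$ give asymptotically normal estimators, for which the ordinary jackknife is consistent. For normal errors, the regressor distributions that can destroy identifiability are described exactly. In this case an explicit estimator is constructed, which is asymptotically normal under a nondegeneracy condition and needs no moments.

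## 1 Introduction

In a mixture with varying concentrations (MVC), each observation has its own mixing probabilities. When these probabilities are known and vary enough, the components can be separated by weighting, with no parametric assumptions [14]. Mixtures of regressions with errors in variables were fitted in this way in [13]. Maiboroda and Sugakova [15] added a jackknife estimator of the asymptotic covariance matrix (ACM) and obtained confidence sets.

Knowledge of the concentrations is the main cost of this technique. In the application of [15], the concentrations for school graduates had to be borrowed from regional election results. If the concentrations are constant, the weights do not exist at all. We show that in this regression model the concentrations typically need neither be known nor vary.

The main result, Theorem 1, allows arbitrary unknown error distributions with enough moments, different in different components. For distinct nonzero slopes and almost all cumulants of the regressors, it bounds the error in the lines by a constant times the error in finitely many moments of the mixture. This gives identifiability and the rate $\sqrt n$ in the presence of $3M$ unknown distributions. Theorem 2 adds asymptotic normality and jackknife confidence sets for almost all values of the whole parameter. The exceptional sets in these two theorems are not explicit. For normal errors, Theorems 3–5 replace them with explicit conditions.

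For $M=1$, estimation by cumulants goes back to Geary [7], and identifiability was settled by Reiersøl [16]. Results on regression mixtures with unknown error distributions [9, 10] condition on the regressor, which is not observed here. Nonparametric mixtures of product distributions require three observed coordinates [2, 8], while we have two. The closest works with measurement errors restrict the error distribution. It is known in [21]. Shklyar [18] fits two lines under a common isotropic normal error. Chakraborty and Nguyen [4] identify mixtures of noisy low-dimensional measures with noise from a given parametric family, and obtain rates in a parametrized submodel.

Some of our tools are borrowed. Proving uniqueness by means of tangent spaces is standard for tensors [5]; for moment varieties of nonparametric mixtures, see [1]. The passage to a Lipschitz bound was suggested by Verdier's regularity condition [19]. For normal errors we multiply the equations of the components, as in generalized principal component analysis [20], but our factors are noncommuting Stein operators [3, 6]. Differential operators were used to eliminate components of Gaussian mixtures in [12].

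Section 2 describes the model. Section 3 treats arbitrary errors, Section 4 asymptotic normality and the jackknife, and Section 5 normal errors. All proofs are collected in Section 6, and Section 7 discusses what remains open.

## 2 Mixtures of regressions with errors in variables

Each subject $O$ belongs to one of $M$ components. The number $M$ is known, and the label $\kappa(O)$ is not observed. Given $\kappa(O)=m$, we observe $\xi=(X,Y)^T$, where

$$X=x+\varepsilon_X,\qquad Y=b_0^{(m)}+b_1^{(m)}x+\varepsilon_Y. \tag{1}$$

The variables $x,\varepsilon_X,\varepsilon_Y$ are independent given $\kappa(O)=m$, and the errors have zero means. All three distributions are unknown and depend on $m$. We write $b^{(m)}=(b_0^{(m)},b_1^{(m)})^T$. The symbols $F^{(m)}$ and $\mathsf E^{(m)}$ denote the distribution of $\xi$ and the expectation for the $m$-th component.

The observations $\xi_1,\dots,\xi_n$ are independent, and $\xi_j$ has distribution $\sum_m p_{j;n}^{(m)}F^{(m)}$. The concentrations $p_{j;n}^{(m)}$ are unknown. Throughout we assume that

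$$\bar p_{;n}^{(m)}=\frac1n\sum_{j=1}^n p_{j;n}^{(m)}\to p^{(m)}>0,\qquad m=1,\dots,M.$$

Identifiability refers to the distribution $F=\sum_m p^{(m)}F^{(m)}$.

Our estimators have the form $\hat\vartheta=H(\bar w)$, where $\bar w=n^{-1}\sum_j w(\xi_j)$ is an unweighted mean. The jackknife estimator of the ACM is

$$\hat{\mathbf V}_{;n}=n\sum_{i=1}^n(\hat\vartheta_{i-}-\hat\vartheta)(\hat\vartheta_{i-}-\hat\vartheta)^T,\qquad \hat\vartheta_{i-}=H\Big(\frac{n\bar w-w(\xi_i)}{n-1}\Big).$$

Suppose that

$$\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{W}\mathcal N(0,\mathbf V),\qquad \hat{\mathbf V}_{;n}\to\mathbf V\ \text{ in probability}, \tag{2}$$

and that the block $\mathbf V^{(k)}$ corresponding to $b^{(k)}$ is nonsingular. Let $q$ be the $(1-\alpha)$-quantile of the $\chi^2_2$ distribution. Then the ellipsoid

$$\{t\in\mathbb R^2:\ n(t-\hat b^{(k)})^T(\hat{\mathbf V}_{;n}^{(k)})^{-1}(t-\hat b^{(k)})\le q\} \tag{3}$$

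covers $b^{(k)}$ with probability tending to $1-\alpha$.

## 3 Estimation under arbitrary distributions of errors

Fix an integer $N$. Let $\alpha_k^{(m)},\beta_k^{(m)}$, $2\le k\le N$, be the cumulants of $\varepsilon_X,\varepsilon_Y$ in the $m$-th component. Let $\gamma_k^{(m)}$, $1\le k\le N$, be those of $x$. Collect the parameters in the vector $\eta=(p,b,\alpha,\beta,\gamma)$.

Put $w(\xi)=(X^iY^l)_{i+l\le N}$. The vector of moments $\mu(\eta)=\int w\,dF$ is a polynomial function of $\eta$ with rational coefficients. So it is defined for all vectors $\eta$, whether or not they correspond to distributions.

For a compact set $\mathcal C$ of parameter vectors, the moment estimator $\hat\eta$ is any measurable minimizer of $|\bar w-\mu(\tilde\eta)|$ over $\tilde\eta\in\mathcal C$. The distance between two collections of lines is

$$d(\tilde\eta,\eta)=\min_\pi\max_m|\tilde b^{(\pi(m))}-b^{(m)}|,$$

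where $\pi$ runs over permutations.

**Theorem 1.** *For each $M$ there is $N_0$ such that the following holds for $N\ge N_0$. Assume that:*

1. *The slopes $b_1^{(m)}$ are pairwise distinct and nonzero.*
2. *In every component, $x$, $\varepsilon_X$, $\varepsilon_Y$ have finite moments of order $N$.*

*Then there is a nonzero polynomial $Q$, depending only on $(p,b,\alpha,\beta)$, with the following property. If $Q(\gamma)\ne0$, then for every compact $\mathcal C$ there is $C<\infty$ such that*

$$d(\tilde\eta,\eta)\le C\,|\mu(\tilde\eta)-\mu(\eta)|\quad\text{for all }\tilde\eta\in\mathcal C. \tag{4}$$

*In particular, every representation of $F$ by $M$ components of the form (1) has the same lines. If, in addition, the moments of order $2N$ are finite, $\eta\in\mathcal C$ and $\bar p_{;n}=p+O(n^{-1/2})$, then*

$$d(\hat\eta,\eta)=O_P(n^{-1/2}).$$

No genericity of the errors or of the concentrations is required. The condition $Q(\gamma)\neq0$ can be achieved by an arbitrarily small contamination of the regressor distributions, since such contaminations fill an open set of moment vectors. The proof gives $N_0=M^{O(M)}$.

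Some condition on the regressors is needed already for $M=1$, where the normal distribution is the obstacle [16]. For mixtures there are other obstacles. Let $X,Y$ be independent standard exponential variables, take any $b>0$ and put $x=\min(X,Y/b)$. By lack of memory, $(X,Y)$ is a mixture of $(x,bx+e)$ and $(x+e,bx)$, with $e$ exponential and independent of $x$. After centering $e$, this is model (1) with nonnormal regressors and two parallel lines of arbitrary positive slope.

## 4 Asymptotic normality and jackknife estimation of ACM

If the errors are also in general position, far fewer moments suffice and the concentrations can be recovered. The next theorem holds both for model (1) and for its submodel with $\alpha_2^{(m)}=\beta_2^{(m)}$, which is the model of [13, 15]. In either case $\eta$ ranges over the corresponding affine space with $\sum_m p^{(m)}=1$.

Number the components by increasing slope. Let $\vartheta$ consist of all $b^{(m)}$ and of all cumulants of $x,\varepsilon_X,\varepsilon_Y$ up to order $M^2+M$.

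**Theorem 2.** *Let $N=9M(M+1)/2$. There are a nonzero polynomial $Q$ and a real analytic function $H$ on an open set, both depending only on $M$ and on the choice of model, such that*

$$H(\mu(\eta))=(p,\vartheta)\quad\text{whenever }Q(\eta)\ne0.$$

*Put $(\hat p,\hat\vartheta)=H(\bar w)$. Assume that:*

1. *$Q(\eta)\neq0$.*
2. *In every component, $x$, $\varepsilon_X$, $\varepsilon_Y$ have finite moments of order $2N$.*

*Then (2) holds and $\hat p-\bar p_{;n}=O_P(n^{-1/2})$. If some $F^{(m)}$ has a density, all blocks $\mathbf V^{(k)}$ are nonsingular.*

Outside its domain $H$ may be defined arbitrarily. It is obtained by evaluating rational functions of the moments, solving one equation of degree $M$ and solving Vandermonde systems. Although the observations need not be identically distributed, the jackknife in (2) and the ellipsoids (3) need no modification.

## 5 Regression with normal errors

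In this section $(\varepsilon_X,\varepsilon_Y)^T\sim\mathcal N(0,\Sigma^{(m)})$ in the $m$-th component, independently of $x$. The matrices $\Sigma^{(m)}$ are unknown and may be nondiagonal or singular. The distribution $G^{(m)}$ of $x$ need not have any moments. Put

$$\nu^{(m)}=(-b_1^{(m)},1)^T,\qquad v^{(m)}=\Sigma^{(m)}\nu^{(m)},\qquad \vartheta^{(m)}=(b^{(m)},v^{(m)})\in\mathbb R^4.$$

Call a generalized function on $\mathbb R$ *quasi-normal* if it is a finite linear combination of distributions $\mathcal N(c_i,\sigma_i^2)$, $\sigma_i\ge0$, and their derivatives of any order. The points $c_i$ are its *centers*. A quasi-normal probability distribution consists of finitely many atoms and an analytic density with Gaussian tails. So the uniform, gamma, Poisson and Cauchy distributions are not quasi-normal.

**Theorem 3.**

1. *Assume that the lines are pairwise distinct and $G^{(k)}$ is not quasi-normal. Then every representation of $F$ as a finite mixture of regressions with normal errors, with any number of components, has a component with the parameter $\vartheta^{(k)}$.*
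2. *Take any component with a quasi-normal regressor and a nonsingular error covariance. It enters some finite mixture with distinct slopes that has another representation in which its slope does not occur.*

To construct an estimator, consider the Stein operators

$$A_mg(z)=\big((\nu^{(m)})^Tz-b_0^{(m)}\big)g(z)-(v^{(m)})^T\nabla g(z),\qquad z\in\mathbb R^2 .$$

For $\vartheta=(\vartheta^{(1)},\dots,\vartheta^{(M)})$ and a permutation $\pi$, put

$$P_\pi(\vartheta)=A_{\pi(1)}A_{\pi(2)}^{4}A_{\pi(3)}^{8}\cdots A_{\pi(M)}^{2^M}.$$

Let $g_u(z)=e^{-|z-u|^2}$ and let $\Theta\subset\mathbb R^4$ be compact. Define $\hat\vartheta$ as a minimizer over $\Theta^M$ of

$$\sum_\pi\int_{[0,1]^2}\Big(\frac1n\sum_{j=1}^n(P_\pi(\vartheta)g_u)(\xi_j)\Big)^2du. \tag{5}$$

This criterion is a polynomial in $\vartheta$. The behavior of the estimator depends on the numbers

$$\omega_{km}=(\nu^{(k)})^T(\Sigma^{(k)}-\Sigma^{(m)})\nu^{(m)}.$$

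For isotropic errors, $\omega_{km}=(\sigma_{(k)}^2-\sigma_{(m)}^2)(1+b_1^{(k)}b_1^{(m)})$. Let $Z_k$ be the set of abscissas at which the $k$-th line crosses the lines $m\neq k$ with $\omega_{km}=0$.

**Theorem 4.** *Assume that:*

1. *The lines are pairwise distinct and all $\vartheta^{(m)}$ are interior points of $\Theta$.*
2. *No $G^{(m)}$ is quasi-normal.*
3. *For no $k$ and no real $c_0,c_1,c_2$ is $(c_0+c_1x+c_2\frac d{dx})G^{(k)}$ a nonzero quasi-normal function with all centers in $Z_k$.*

*Then (2) holds for a suitable numbering of the estimated components. If some $F^{(m)}$ has a density, all blocks $\mathbf V^{(k)}$ are nonsingular.*

Assumption 3 is automatic if $\omega_{km}\ne0$ for all $k\ne m$. For a Cauchy regressor it always holds. For a uniform regressor it holds unless both endpoints belong to $Z_k$.

Differences between the error covariances can also take over the role that variation of the concentrations plays in [14, 15]. The weights are then replaced by differential operators.

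**Theorem 5.** *Assume that $\omega_{km}\ne0$ for all $m\ne k$. List these $m$ as $m_1,\dots,m_{M-1}$, let $r=2^{M-1}-1$ and put*

$$\Pi_k=\Big(r!\prod_i\omega_{km_i}^{2^{i-1}}\Big)^{-1}A_{m_1}A_{m_2}^2\cdots A_{m_{M-1}}^{2^{M-2}}A_k^{r}.$$

*Then for every Schwartz function $g$ we have $\mathsf E^{(k)}\Pi_kg(\xi)=\mathsf E^{(k)}g(\xi)$, and $\mathsf E^{(m)}\Pi_kg(\xi)=0$ for $m\neq k$.*

Thus $F$ and $\vartheta$ determine $p^{(k)}F^{(k)}$. This can fail when two components have the same error covariance, since an atom at the crossing point of their lines may be assigned to either of them.

## 6 Proofs

We begin with the probabilistic lemma.

**Lemma 1.** *Let $w$ take values in a separable Hilbert space, with $\mathsf E^{(m)}\|w(\xi)\|^2<\infty$. Put $w^{(m)}=\mathsf E^{(m)}w(\xi)$ and $w_0=\sum_m p^{(m)}w^{(m)}$. Assume that:*

1. *$H$ is continuously differentiable near $w_0$.*
2. *$H(\sum_m q_mw^{(m)})=\vartheta$ for all probability vectors $q$ near $p$.*

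*Then (2) holds with $\mathbf V=\sum_m p^{(m)}\mathsf E^{(m)}\zeta\zeta^T$, where $\zeta=H'(w_0)(w(\xi)-w_0)$.*

*Proof.* Differentiating Assumption 2 gives $H'(w_0)(w^{(m)}-w_0)=0$. So $\zeta$ has mean zero in every component, and the variables $\zeta_j=\zeta(\xi_j)$ are centered for any concentrations. The rest follows the i.i.d. argument [17].

We have $\bar w-\mathsf E\bar w=O_P(n^{-1/2})$ and $\mathsf E\bar w\to w_0$. Also $H(\mathsf E\bar w)=\vartheta$ for large $n$. Hence $\hat\vartheta-\vartheta=\bar\zeta+o_P(n^{-1/2})$. The distributions of the $\zeta_j$ are mixtures of $M$ fixed distributions, so the $|\zeta_j|^2$ are uniformly integrable. The Lindeberg theorem gives the first part of (2), and the law of large numbers gives $n^{-1}\sum_j\zeta_j\zeta_j^T\to\mathbf V$.

Deleting $\xi_i$ changes $\bar w$ by $-(w(\xi_i)-\bar w)/(n-1)$. Since $\sum_i\|w(\xi_i)-\bar w\|^2=O_P(n)$, these changes are uniformly $o_P(1)$. Therefore

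$$(n-1)(\hat\vartheta-\hat\vartheta_{i-})=\zeta_i-\bar\zeta+o_P(1)\|w(\xi_i)-\bar w\|$$

uniformly in $i$. This gives the second part of (2). ∎

For Theorems 1 and 2 we allow $\eta$ to be complex. Let $\mathfrak m$ be the ideal generated by the variables $s,t$, and let $R_k=\mathbb C[s,t]/\mathfrak m^{k+1}$. Let $\mathcal F_k$ be the space of forms of degree $k$. Put

$$\ell_m=s+b_1^{(m)}t,\qquad h_m(z)=\exp\sum_{k=1}^N\frac{\gamma_k^{(m)}z^k}{k!},$$

$$\chi_m=\exp\Big(b_0^{(m)}t+\sum_{k=2}^N\frac{\alpha_k^{(m)}s^k+\beta_k^{(m)}t^k}{k!}\Big),\qquad \phi_m=\chi_mh_m(\ell_m).$$

We identify $\mu(\eta)$ with the truncated moment generating function $\sum_m p^{(m)}\phi_m\in R_N$. All partial derivatives of $\mu$ at $\eta$ lie in the space

$$T(\eta)=\sum_{m=1}^M\Big(\phi_m\mathbb C[s]+\phi_m\mathbb C[t]+\phi_m\mathbb C[\ell_m]+\mathbb C\,\frac{\partial\phi_m}{\partial b_1^{(m)}}\Big)\subset R_N. \tag{6}$$

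Its dimension is at most $3M(N+1)+M$. Objects constructed from $\tilde\eta$ carry a tilde. By $\theta_J^{(m)}$ we denote the vector of $b^{(m)}$ and $\alpha_k^{(m)},\beta_k^{(m)}$, $2\le k\le J$.

For a subspace $U\subset R_N$, let $U_{[k]}\subset\mathcal F_k$ consist of the degree $k$ parts of the elements of $U\cap\mathfrak m^k$. For $K\le N$, the image of $U$ in $R_K$ has dimension $\sum_{k\le K}\dim U_{[k]}$.

**Lemma 2.**

1. *For pairwise nonproportional linear forms $\lambda_i$ and $0\le a_i\le k$, the space $\sum_i\lambda_i^{k-a_i}\mathcal F_{a_i}$ has dimension $\min(k+1,\sum_i(a_i+1))$.*
2. *Let $U=\sum_{i=1}^r\psi_i\mathbb C[\lambda]\subset R_N$, where $\lambda$ is a nonzero linear form. Then $\lambda U_{[k]}\subset U_{[k+1]}$ for $k<N$. For $k\le N$, the dimension of $U_{[k]}$ is at most $r$ and at least the rank of $\psi_1,\dots,\psi_r$ in $R_k/\lambda R_k$.*

*Proof.* 1. After a linear change of variables and rescaling, $\lambda_i=s+c_it$. Identify a linear functional $f$ on $\mathcal F_k$ with the polynomial $c\mapsto f((s+ct)^k)$ of degree at most $k$. The functional annihilates $\lambda_i^{k-a_i}\mathcal F_{a_i}$ exactly when the polynomial has a zero of multiplicity at least $a_i+1$ at $c_i$. Counting such polynomials gives the claim.

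2. The inclusion is obvious. Let $\bar U$ be the image of $U$ in $R_k$. The kernel of multiplication by $\lambda$ on $\bar U$ is $U_{[k]}$. So $\dim U_{[k]}=\dim(\bar U/\lambda\bar U)$, which gives both bounds. ∎

Call $\eta$ *regular* if its slopes are distinct and nonzero, the series $\phi_m(0,t)$ are linearly independent modulo $t^M$, and the series $\phi_m(s,0)$ are linearly independent modulo $s^M$.

**Lemma 3.** *For $J\ge1$ put $a_0=J$, $a_{i+1}=(3M+1)(M+3)(a_i+1)+M$ and $N_1(J)=a_{3M+1}$. Assume that:*

1. *The slopes of $\eta$ are distinct and nonzero.*
2. *$\phi_m\ell_m^k\in T(\tilde\eta)$ for all $m$ and all $k\ge1$.*
3. *Either $N\ge N_1(J)$, or $\tilde\eta$ is regular and $N\ge 7M(M+1)/2+J-1$.*

*Then, after renumbering the components of $\tilde\eta$, we have $\tilde\theta_J^{(m)}=\theta_J^{(m)}$ for all $m$.*

*Proof.* Fix $m$ and write $T=T(\tilde\eta)$. Let $\lambda_1=\ell_m,\lambda_2,\dots$ be the distinct forms among $\ell_m,s,t,\tilde\ell_1,\dots,\tilde\ell_M$. There are at most $M+3$ of them. Let $U^i$ be the sum of those summands of (6) for $\tilde\eta$ that involve $\mathbb C[\lambda_i]$, and put $d_k=\sum_i\dim U^i_{[k]}$. By Lemma 2, $d_k$ is nondecreasing and $d_k\le3M$. Since $T$ is spanned by the $U^i$ and $M$ more vectors,

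$$\sum_{k\le K}(\dim T_{[k]}-d_k)\le M,\qquad K\le N. \tag{7}$$

We claim that if at most one $\tilde\ell_l$ equals $\ell_m$, then

$$\phi_m\in U^1+\mathfrak m^{J+1}. \tag{8}$$

In this case either $U^1=0$, or $U^1_{[k]}=\mathbb C\ell_m^k$ for all $k$. Suppose that (8) fails. Choose $u\in U^1$ so that the lowest nonzero form $f$ of $\phi_m-u$ has the largest possible degree $j$. Then $j\le J$ and $f\notin U^1_{[j]}$. Multiplying $\phi_m-u$ by $\ell_m^{k-j}$, we get

$$f\ell_m^{k-j}\in\big(T_{[k]}\cap\ell_m^{k-J}\mathcal F_J\big)\setminus U^1_{[k]},\qquad J<k\le N. \tag{9}$$

First let $N\ge N_1(J)$. Suppose that $d_a=d_K$ for some $J\le a\le K\le N$. Then $U^i_{[k]}=\lambda_i^{k-a}U^i_{[a]}$ for $a\le k\le K$. Put $B=(M+3)(a+1)$. For $B\le k\le K$ the sum of the spaces $\lambda_i^{k-a}\mathcal F_a$ is direct, so (9) gives $\dim T_{[k]}\ge d_k+1$. Each term of (7) with $k<B$ is at least $-3M$. Hence $K<(3M+1)B+M$. It follows that $d_{a_0}<d_{a_1}<\dots<d_{a_{3M+1}}$, which contradicts $d_k\le3M$.

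Now let $\tilde\eta$ be regular. By Lemma 2, the spaces $U^i_{[k]}$ corresponding to $s$ and $t$ equal $\mathcal F_k$ for $k<M$. For larger $k$ they equal $s^{k-M+1}\mathcal F_{M-1}$ and $t^{k-M+1}\mathcal F_{M-1}$. So $d_k=2\min(k+1,M)+M$ and $\dim T_{[k]}\ge\min(k+1,3M)$. By (9) and Lemma 2, $\dim T_{[k]}\ge3M+1$ for $k\ge3M+J-1$. Then (7) gives

$$(N-3M-J+2)-\binom{3M}2+2\binom M2\le M.$$

This means $N\le7M(M+1)/2+J-2$, again a contradiction. So (8) holds.

As $\phi_m$ has constant term 1, (8) excludes $U^1=0$. Thus each of the $M$ distinct forms $\ell_m$ occurs among the $\tilde\ell_l$, and hence occurs exactly once. Renumber so that $\tilde\ell_m=\ell_m$. Taking logarithms in (8) gives

$$\log\chi_m-\log\tilde\chi_m\in\mathbb C[\ell_m]+\mathfrak m^{J+1}.$$

The forms $t,\ell_m$ are linearly independent, and so are $s^k,t^k,\ell_m^k$ for $k\ge2$. Comparing coefficients proves the lemma. ∎

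Call $\eta$ *free* if its slopes are distinct and nonzero, all $p^{(m)}\neq0$, and the $\gamma_k^{(m)}$ are algebraically independent over the field $\mathbb K=\mathbb Q(p,b,\alpha,\beta)$. For free $\eta$, the derivation $\partial/\partial\gamma_k^{(m)}$ of $\mathbb K(\gamma)$ extends to a derivation $D$ of the field $\mathbb C$, since the characteristic is zero. Apply $D$ to the coefficients of elements of $R_N$. Because $\mu$ has rational coefficients, the chain rule gives

$$D\mu(\eta)=\frac{p^{(m)}}{k!}\phi_m\ell_m^k,\qquad D\mu(\tilde\eta)=\sum_i D(\tilde\eta_i)\,\partial_i\mu(\tilde\eta)\in T(\tilde\eta) \tag{10}$$

for every complex $\tilde\eta$. So Assumption 2 of Lemma 3 holds whenever $\eta$ is free and $\mu(\tilde\eta)=\mu(\eta)$.

We will also use the linear maps

$$\Phi_a:(\mathbb C[z]/z^{a+1})^M\to R_a,\qquad \Phi_a(u)=\sum_m\chi_mu_m(\ell_m),$$

and the following result, which is part of Théorème 2.1 in [11]. Here "ord" is the order of vanishing at $\tau=0$. For a vector it is the least order of the entries.

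**Proposition 1.** *Let $f$ and $g=(g_1,\dots,g_r)$ be holomorphic near $z_0\in\mathbb C^q$. Suppose that $\operatorname{ord}f(z(\tau))\ge\operatorname{ord}g(z(\tau))$ for every holomorphic curve with $z(0)=z_0$. Then $|f|\le C|g|$ near $z_0$.*

*Proof of Theorem 1.* Put

$$a=M^2+M,\quad B=(M+2)(a+1),\quad r=3MB+M,\quad J=3r+1,\quad N_0=N_1(J).$$

Assume first that $\eta$ is free. Let $\tilde\eta$ be any complex vector with $\mu(\tilde\eta)=\mu(\eta)$. By (10) and Lemma 3, we can number its components so that $\tilde\theta_J^{(m)}=\theta_J^{(m)}$.

*Step 1: $T(\tilde\eta)$ has nearly maximal dimension.* We show that the series $\tilde\phi_m(0,t)$ are linearly independent modulo $t^{a+1}$. Let $u=(p^{(m)}h_m)_m$ and $\tilde u=(\tilde p^{(m)}\tilde h_m)_m$, both taken modulo $z^{a+1}$. Since $a\le J$, we have $\tilde u-u\in\ker\Phi_a$.

The forms $\ell_1^k,\dots,\ell_M^k$ are independent for $k\ge M-1$. Therefore an element of $\ker\Phi_a$ is determined by its coefficients of degrees at most $M-2$, and $\dim\ker\Phi_a\le M(M-1)$.

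Let $Z$ be the set of tuples $(f_m)$ for which the series $\chi_m(0,t)f_m(b_1^{(m)}t)$ are dependent modulo $t^{a+1}$. It is linearly isomorphic to the variety of $M\times(a+1)$ matrices of rank less than $M$. So $\dim Z=(M-1)(a+2)$.

Both $Z$ and $\ker\Phi_a$ are defined over $\mathbb K$. If $\tilde u\in Z$, the coefficients of $u$ would have transcendence degree at most $(M-1)(a+2+M)=Ma-2$ over $\mathbb K$. But this degree equals $Ma$, since $\eta$ is free. So $\tilde u\notin Z$, which gives the claimed independence. The same argument applies to $\tilde\phi_m(s,0)$.

By Lemma 2, for $B\le k\le N$ the space $T(\tilde\eta)_{[k]}$ now contains a subspace $\mathcal G_k$ of dimension $3M$. It is the direct sum of the lines $\mathbb C\ell_m^k$ and of $M$-dimensional subspaces of $s^{k-a}\mathcal F_a$ and $t^{k-a}\mathcal F_a$.

*Step 2: the bound along curves.* Let $\tilde\eta(\tau)$ be a holomorphic curve with $\tilde\eta(0)=\tilde\eta$. Fix $m$ and put

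$$\rho=\operatorname{ord}\big(\mu(\tilde\eta(\tau))-\mu(\eta)\big),\qquad \rho_i=\operatorname{ord}\big(\tilde\theta_i^{(m)}(\tau)-\theta_i^{(m)}\big),\quad 1\le i\le J.$$

We claim that $\rho_1\ge\rho$. Suppose not. Then $1\le\rho_i\le\rho_1<\rho$ for all $i\le J$.

Let $\mathcal T$ be the space (6) for $\tilde\eta(\tau)$, formed over the field of formal Laurent series in $\tau$. Let $T^0\subset R_N$ consist of the values at $\tau=0$ of those elements of $\mathcal T$ that have no pole. Elements with independent values are independent. Hence

$$T(\tilde\eta)\subset T^0,\qquad \dim T^0\le3M(N+1)+M. \tag{11}$$

Apply the derivations in (10) to each coefficient of the series in $\tau$. This shows that, for each $k\geq1$, $\mathcal T$ contains an element $\chi_mh_m(\ell_m)\ell_m^k+O(\tau^\rho)$. It also contains $\tilde\chi_mh_m(\tilde\ell_m)\tilde\ell_m^k$, where the tildes now refer to $\tilde\eta(\tau)$. Indeed, this element is $\tilde\phi_m$ times a polynomial in $\tilde\ell_m$.

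Take $k=N-i$. With $h_m$ fixed, the element $\chi_mh_m(\ell_m)\ell_m^k$ of $R_N$ is a polynomial function of $\theta_i^{(m)}$ alone. Subtract the two elements of $\mathcal T$, divide by $\tau^{\rho_i}$ and set $\tau=0$. We find that $T^0$ contains the derivative of this function in some nonzero direction $(\dot b,\dot\alpha,\dot\beta)$, which may depend on $i$:

$$\dot b_1t\,\chi_m\,(z^kh_m)'(\ell_m)+\phi_m\ell_m^k\Big(\dot b_0t+\sum_{j=2}^i\frac{\dot\alpha_js^j+\dot\beta_jt^j}{j!}\Big).$$

Its lowest form $f_i$ is a nonzero multiple of one of

$$t\ell_m^{k-1},\qquad t\ell_m^k,\qquad(\dot\alpha_js^j+\dot\beta_jt^j)\ell_m^k,\quad 2\le j\le i.$$

Since $b_1^{(m)}\ne0$, a nonzero form $\dot\alpha_js^j+\dot\beta_jt^j$ is not divisible by $\ell_m^2$. So the multiplicity of $\ell_m$ in $f_i$ is $k-1$, $k$ or $k+1$, and it is less than $\deg f_i$.

Take $i=1,4,7,\dots,J$. This gives $r+1$ forms with pairwise different multiplicities of $\ell_m$. Those of a given degree $e$, together with $\ell_m^e$, are therefore linearly independent. They lie in $\ell_m^{e-J}\mathcal F_J$, and $e\ge N-J\ge(M+2)(J+1)$. By Lemma 2, the forms $f_i$ of degree $e$ are then independent modulo $\mathcal G_e$. Hence

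$$\dim T^0\ge3M(N+1-B)+r+1=3M(N+1)+M+1.$$

This contradicts (11), and the claim is proved.

*Step 3: conclusion.* By Step 2 and Proposition 1, (4) holds near every point $\tilde\eta$ with $\mu(\tilde\eta)=\mu(\eta)$. Near any other point it holds by continuity. Compactness gives (4) on $\mathcal C$.

Now fix $(p,b,\alpha,\beta)$. Consider the set of real $\gamma$ for which (4) fails, for every $C$, on some closed ball. This set is semialgebraic by the Tarski–Seidenberg theorem. It has Lebesgue measure zero, since $\mathbb K$ is countable and so almost all $\gamma$ give a free $\eta$. Therefore it lies in the zero set of a nonzero polynomial $Q$.

Finally, under the additional assumptions,

$$|\mu(\hat\eta)-\mu(\eta)|\le2|\bar w-\mu(\eta)|=O_P(n^{-1/2}),$$

and (4) gives the rate. ∎

*Proof of Theorem 2.* Put $J=M^2+M$. Call $\eta$ *generic* if its unconstrained coordinates are algebraically independent over $\mathbb Q$. A rank condition on a matrix of rational polynomials in $\eta$, requiring full rank, holds at generic points as soon as it holds at one point. A generic $\eta$ is free. It is also regular, as the example $\phi_m=\exp(m(s+mt))$ shows.

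We check that $\Phi_J$ is injective for generic $\eta$. For $M=1$ this is clear. For $M\ge2$ take $b_1^{(m)}=m$ and $\chi_m=\exp(\tau s^{mM+1})$, which is allowed in both models. Then $\Phi_J=\Phi^0+\tau\Phi^1+O(\tau^2)$. Suppose that $\Phi_J$ has a nonzero kernel for all $\tau\ne0$. A limit point of unit kernel vectors as $\tau\to0$ gives $u\ne0$ with

$$\Phi^0u=0,\qquad \Phi^1u\in\operatorname{Im}\Phi^0.$$

The first relation forces $\deg u_m\le M-2$. Then the terms of $\Phi^1u=\sum_{m,j}u_{mj}s^{mM+1}\ell_m^j$ have pairwise different degrees $k\le J$. By the second relation, each term lies in the span of $\ell_1^k,\dots,\ell_M^k$. Lemma 2 gives $u=0$, a contradiction.

Now let $\eta$ be generic. Let $\tilde\eta$ be its image under any automorphism of $\mathbb C$ that fixes the entries of $\mu(\eta)$. Then $\tilde\eta$ is generic and $\mu(\tilde\eta)=\mu(\eta)$. By (10) and the regular case of Lemma 3, $\tilde\theta_J^{(m)}=\theta_J^{(m)}$ after renumbering. Injectivity of $\Phi_J$ gives $\tilde p^{(m)}\tilde h_m=p^{(m)}h_m$ modulo $z^{J+1}$. So the automorphism only permutes the components in $(p,\vartheta)$.

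Let $c^{(m)}$ be any one of the parameters of the $m$-th component listed in $(p,\vartheta)$. The sums

$$\sum_m c^{(m)}(b_1^{(m)})^i,\qquad 0\le i<M, \tag{12}$$

are fixed by all such automorphisms. Hence they belong to the field $\mathbb Q(\mu(\eta))$. Write them as $P_{c,i}(\mu(\eta))/Q_0(\mu(\eta))$, where the polynomials have rational coefficients and the denominator is nonzero. After clearing the denominator, these equalities hold at a generic point, and so they hold identically. Put

$$Q(\eta)=Q_0(\mu(\eta))\prod_{m<l}(b_1^{(m)}-b_1^{(l)}).$$

For $c=b_1$, the sums (12) are the first $M$ power sums of the slopes. By Newton's identities they give a monic polynomial of degree $M$ whose coefficients are rational functions of $\mu$. Consider the open set where $Q_0(\mu)\neq0$ and this polynomial has $M$ distinct real roots. There the ordered roots are analytic functions of $\mu$, and so are the solutions $c^{(m)}$ of the Vandermonde systems (12). This defines $H$.

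Lemma 1 gives (2). The statement on $\hat p$ holds because $H$ is locally Lipschitz and $H(\mathsf E\bar w)=(\bar p_{;n},\vartheta)$ for large $n$.

It remains to prove nonsingularity. Let $H_k$ be the part of $H$ giving $b^{(k)}$, and suppose that $c^T\mathbf V^{(k)}c=0$. The analytic function $z\mapsto c^TH_k'(w_0)(w(z)-w_0)$ vanishes on a set of positive Lebesgue measure, hence everywhere. Let $w_b$ be the mean of $w$ when $b^{(k)}$ is replaced by $b$. Then $c^TH_k'(w_0)(w_b-w_0)=0$, while $H_k(w_b)=b$ near $b^{(k)}$. Differentiating in $b$ gives $c=0$. ∎

We turn to normal errors and work with tempered distributions. Call an operator *elementary* if it is a real linear combination of the identity, multiplications by coordinates and first partial derivatives. The commutator $[L,L']$ of elementary operators is a number, and

$$L^{a+1}L'=L'L^{a+1}+(a+1)[L,L']L^a. \tag{13}$$

In particular, if $Lf=0$ and $L'_1,\dots,L'_a$ are elementary, then

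$$L^{a}L_1'\cdots L_a'f=a!\prod_i[L,L_i']\,f,\qquad L^{a+1}L_1'\cdots L_a'f=0. \tag{14}$$

Call a subspace *stable* if all elementary operators preserve it. For a finite family $\Lambda$ of elementary operators, let $\mathcal K(\Lambda)$ be the set of $f$ with the following property: for every ordering $L_1,\dots,L_q$ of $\Lambda$, there are $a_i\ge0$ such that $L_q^{a_q}\cdots L_1^{a_1}f=0$. We put $\mathcal K(\emptyset)=0$.

**Lemma 4.**

1. *$\mathcal K(\Lambda)$ is a stable subspace, increasing in $\Lambda$.*
2. *If $\mathcal W$ is stable, $[L,L']\ne0$ and $L^af,L'^af\in\mathcal W$, then $f\in\mathcal W$.*
3. *For nonzero operators on the real line, $\mathcal K(\Lambda)=\sum_{L\in\Lambda}\mathcal K(L)$.*

*Proof.* 1. If $\mathcal W$ is stable, then by (13) so is $\{f:L^af\in\mathcal W\text{ for some }a\}$. Iterate this, starting from $\mathcal W=0$, and intersect over orderings. Monotonicity follows by using zero exponents.

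2. Work modulo $\mathcal W$. If $f\ne0$, replace it by the last nonzero $L^if$. Then $Lf=0$, and by (13) some power of $L'$ still annihilates $f$. The first identity in (14) gives $f=0$, a contradiction.

3. Use induction on the size of $\Lambda$, and denote the sum by $\mathcal W$. Take two members $L,L'$ of $\Lambda$. If they are proportional, placing them side by side shows that one can be removed. Otherwise, let $f\in\mathcal K(\Lambda)$. For large $a$ we have $L^af\in\mathcal K(\Lambda\setminus L)\subset\mathcal W$, and likewise $L'^af\in\mathcal W$. If $[L,L']\ne0$, use part 2. If $[L,L']=0$, then on the real line $cL+c'L'=1$ for some numbers $c,c'$. So $f=(cL+c'L')^{2a}f\in\mathcal W$. ∎

The adjoint of $A_m$ is $L_m=L(\vartheta^{(m)})$, where

$$L(b,v)=z_2-b_0-b_1z_1+v^T\nabla .$$

One has $[L_k,L_m]=\omega_{km}$.

Fix $k$ and omit the index $(k)$. Put $\iota(x)=(x,b_0+b_1x)^T$ and $e=(1,b_1)^T$. For a tempered distribution $G$ on $\mathbb R$, let $SG$ be its image under $\iota$, convolved with $\mathcal N(0,\Sigma)$. Thus $F^{(k)}=SG^{(k)}$. The Fourier transform shows that $S$ is injective. Since $z+\Sigma\nabla$ annihilates $\mathcal N(0,\Sigma)$, we have

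$$(z+\Sigma\nabla)SG=S(\iota(x)G),\qquad e^T\nabla SG=SG'. \tag{15}$$

In particular, $L_kSG=0$. An elementary operator $L=u^Tz-c_0+y^T\nabla$ commutes with $L_k$ exactly when $y-\Sigma u=ce$ for some number $c$. In this case (15) gives

$$LS=S\bar L,\qquad \bar L=u^T\iota(x)-c_0+c\frac d{dx}. \tag{16}$$

**Lemma 5.** *Let $\Lambda$ consist of operators $L(\tilde b,\tilde v)\neq L_k$, and let $\Lambda_0$ be the subfamily commuting with $L_k$. If $SG\in\mathcal K(\Lambda)$, then $G$ is the sum of a polynomial and a quasi-normal function. The centers are abscissas at which lines of $\Lambda_0$ cross the $k$-th line. The polynomial is zero if $G$ is a probability distribution, or if no line of $\Lambda_0$ coincides with the $k$-th line.*

*Proof.* The stable space $\mathcal K(L_k)$ contains $SG$. By part 2 of Lemma 4, the operators from $\Lambda\setminus\Lambda_0$ are injective on it. Using orderings in which they act last, we get $SG\in\mathcal K(\Lambda_0)$. For $L\in\Lambda_0$ the operator

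$$\bar L=(b_0-\tilde b_0)+(b_1-\tilde b_1)x+c\frac d{dx}$$

is nonzero, since $L\neq L_k$. By (16) and Lemma 4, $G\in\sum_{L\in\Lambda_0}\mathcal K(\bar L)$.

If the two lines cross at the abscissa $x_0$, then $\bar L$ is proportional to $x-x_0+q\,d/dx$ for some real $q$. The Fourier transform of an element of $\mathcal K(\bar L)$ is then a polynomial times $\exp(ix_0u-qu^2/2)$. So this element is quasi-normal with center $x_0$ if $q\ge0$. If $q<0$, it is zero, being tempered.

If the lines are parallel and distinct, then $\mathcal K(\bar L)=0$. If they coincide, $\mathcal K(\bar L)$ consists of polynomials. Probability distributions and quasi-normal functions have continuous Fourier transforms, so they cannot differ by a nonzero polynomial. ∎

*Proof of Theorem 3.* 1. We prove a stronger statement: for any finite family $\Lambda$ of operators $L(\tilde b,\tilde v)$,

$$F\in\mathcal K(\Lambda)\quad\text{implies}\quad L_k\in\Lambda. \tag{17}$$

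Suppose that $L_k\notin\Lambda$. Add all $L_m$, $m\ne k$, to $\Lambda$. Then $F$ and all $F^{(m)}$, $m\ne k$, lie in $\mathcal K(\Lambda)$, so $F^{(k)}$ does too. By Lemma 5, $G^{(k)}$ is quasi-normal, a contradiction.

Any representation of $F$ gives $F\in\mathcal K(\Lambda)$ for the operators of its components. So (17) proves part 1.

2. The density of the given component is a finite sum $\sum_iq_i\varphi_i$, where the $q_i$ are real polynomials and the $\varphi_i$ are nonsingular normal densities. By part 1 of Lemma 2, $q_i$ is a sum of univariate polynomials in any $\deg q_i+1$ pairwise nonproportional linear forms. Every univariate polynomial is a difference of two positive ones. So the density is a signed sum of functions $f(\lambda^Tz)\varphi(z)$ with positive polynomials $f$.

Let $\Gamma$ be the covariance matrix of $\varphi$. A vector $\xi$ with density $\varphi$ is the sum of an affine function of $\lambda^T\xi$, with direction $\Gamma\lambda$, and an independent centered normal vector. Multiplication by $f(\lambda^Tz)$ changes only the distribution of $\lambda^T\xi$. Hence, after normalization, $f(\lambda^Tz)\varphi(z)$ is a regression component with normal errors, whose line has direction $\Gamma\lambda$.

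Choose the forms so that these directions are distinct, nonvertical and different from the given one. Move the negative terms to the side of the given component and normalize. This gives the two representations. ∎

*Proof of Theorem 4.* Let $w(z)$ be the collection of functions $u\mapsto z^i\partial_z^jg_u(z)$, where $i,j$ are multi-indices with $|i|+|j|\le2^{M+1}$. It is a bounded function of $z$ with values in a finite power of $L^2([0,1]^2)$. Criterion (5) equals $\|\Psi(\vartheta)\bar w\|^2$, where $\Psi(\vartheta)$ is a bounded linear operator depending polynomially on $\vartheta$.

For a tempered distribution $f$, the function $u\mapsto\langle f,g_u\rangle$ is analytic, and it vanishes identically only if $f=0$. So $\Psi(\tilde\vartheta)w_0=0$ exactly when $P_\pi(\tilde\vartheta)^*F=0$ for all $\pi$. Here

$$P_\pi(\vartheta)^*=L_{\pi(M)}^{2^M}\cdots L_{\pi(2)}^4L_{\pi(1)} .$$

For $i\ge2$, exactly $2^i-3$ factors act before the $i$-th block. By (14), their result on $F^{(\pi(i))}$ is annihilated by $L_{\pi(i)}^{2^i-2}$. Hence at the true parameter $P_\pi^*$ annihilates every $F^{(m)}$. Conversely, by (17), every zero of $\Psi(\cdot)w_0$ is a permutation of the true parameter.

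Now differentiate $P_\pi^*F$ at the true parameter in a direction $\dot\vartheta$. In each term one factor $L_m$ is replaced by the elementary operator

$$\dot L_m=-\dot b_0^{(m)}-\dot b_1^{(m)}z_1+(\dot v^{(m)})^T\nabla.$$

By (13), the derivative of a block $L^a$, $a\geq2$, has $L^{a-2}$ as a right factor. So all terms still annihilate $F^{(\pi(i))}$ for $i\ge2$. With $k=\pi(1)$, the derivative equals

$$p^{(k)}L_{\pi(M)}^{2^M}\cdots L_{\pi(2)}^4\dot L_kF^{(k)}.$$

Suppose that it vanishes for all $\pi$ and that $\dot\vartheta^{(k)}\ne0$ for some $k$. Then $\dot L_kF^{(k)}\in\mathcal K(\Lambda)$, where $\Lambda=\{L_m:m\ne k\}$. There are two cases.

If $[L_k,\dot L_k]\ne0$, applying $L_k$ gives $F^{(k)}\in\mathcal K(\Lambda)$. By Lemma 5, this contradicts Assumption 2.

If $[L_k,\dot L_k]=0$, then (16) gives $\dot L_kF^{(k)}=S\bar LG^{(k)}$, where $\bar L\ne0$ because $\dot\vartheta^{(k)}\neq0$. By Lemma 5, $\bar LG^{(k)}$ is quasi-normal with centers in $Z_k$. By Assumption 3, it is zero. The description of $\mathcal K(\bar L)$ in the proof of Lemma 5 then shows that $G^{(k)}$ is quasi-normal, again a contradiction.

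Thus the derivative of $\Psi(\cdot)w_0$ is injective, and the Hessian of $\|\Psi(\cdot)w_0\|^2$ is positive definite at the true parameter. By compactness, for $w$ near $w_0$ all minimizers of $\|\Psi(\cdot)w\|^2$ lie near permutations of this parameter. By local strict convexity and the implicit function theorem, the minimizer is unique up to numbering and is a smooth function $H(w)$.

At $w=\sum_m q_mw^{(m)}$ the criterion vanishes at the true parameter. So Lemma 1 applies and gives (2).

Nonsingularity follows as in Theorem 2. Indeed, $w(z)$ is analytic, and $w_b$ is differentiable in $b$ because $\|x\,\partial_2w(\xi)\|\le C(1+|\varepsilon_X|)$. ∎

*Proof of Theorem 5.* Up to the normalizing constant, the adjoint of $\Pi_k$ is $L_k^rP$, where

$$P=L_{m_{M-1}}^{2^{M-2}}\cdots L_{m_2}^2L_{m_1}.$$

Exactly $2^{i-1}-1$ factors act before the $i$-th block of $P$. So $PF^{(m_i)}=0$ by the second identity in (14). The product $P$ has $r$ factors, so the first identity in (14) gives $L_k^rPF^{(k)}=r!\prod_i\omega_{km_i}^{2^{i-1}}F^{(k)}$. ∎

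## 7 Conclusions

Under the stated moment and genericity conditions, the lines of an errors-in-variables mixture can be estimated at the rate $\sqrt n$ without known or varying concentrations, and without a model for the regressors or the errors. In the settings of Theorems 2 and 4, the ordinary jackknife gives confidence ellipsoids.

Several questions remain. We have not described the exceptional sets of Theorems 1 and 2, and we have not proved asymptotic normality for every error distribution. All limits are pointwise in the parameter. The orders of the moments and operators are sufficient bounds and are probably far from minimal. No simulations were carried out, so we make no claim about accuracy at moderate sample sizes.
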